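# Scheduling Against Forgetting: Optimal Task Orders for Online Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that may arrange its tasks can forget much less than one that may not. For single-pass Shuffle SGD on smooth convex tasks, Cao, Cheng and Shen (2026) bound forgetting through the gaps between task optima, and leave lower bounds and scheduling algorithms open. We determine how much scheduling can achieve. Suppose the optima of $T$ tasks lie in a bounded part of a $d$-dimensional subspace, with $d\ge3$. Apart from a noise term that no order removes, the worst-case forgetting is $\Theta(T)$ for a uniformly random order and $\Theta(T^{1-1/d})$ for the best deterministic order computed from the optima. It is $\Theta(T^{1-2/d})$ for *nested shuffling*, which clusters the tasks into a tree and randomly permutes the clusters at every level. No scheduler improves on this rate: one family of tasks in $\mathbb R^{d+1}$ incurs it in all $T!$ orders. For every configuration of optima, in any dimension, we also show that a packing number determines the best worst-case final error up to a factor $T^{o(1)}$ and an additive squared radius, and that nested shuffling attains it.

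## 1 Introduction

In online continual learning (OCL), tasks are trained one after another and every sample is used once. Later tasks pull the model away from the solutions of earlier ones, by an amount that depends on the sequence. When the sequence can be chosen, rearranging it is a cheap remedy, since it needs neither a replay buffer nor a new optimizer.

Existing advice on how to choose it points in several directions. Bell and Lawrence (2022) expected a shortest path through task space to work best, but found that a longest path did better. Lin et al. (2023) prove that alternating dissimilar tasks is optimal in special linear models. Tsipory et al. (2025) show that greedy dissimilarity can fail where a random order succeeds.

The closest work is that of Cao, Cheng and Shen (2026). They bound the forgetting of Shuffle SGD on convex tasks by a weighted sum of squared gaps between optima. Depending on a propagation factor, the weights favor clustering or spacing similar tasks. The authors ask for matching lower bounds and for a way to turn the weights into a scheduler. This raises two questions: how small can any order make the forgetting, and do the gaps contain enough information to find such an order?

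We answer both, stating the rates here for optima of dimension $d\ge3$.

1. *Limits of ordering.* There are convex tasks on which every order forgets $\Omega(T^{1-2/d})$.
2. *An optimal scheduler.* Nested shuffling sees only the gaps and forgets $O(T^{1-2/d})$, whatever the losses and the ambient dimension. On the same optima, the bound of Cao et al. is $\Omega(T^2)$ for every order.
3. *The need for both geometry and randomness.* In the worst case, every deterministic rule based on the optima forgets $\Omega(T^{1-1/d})$, and a uniformly random order forgets $\Omega(T)$.

The main technical contribution is an inequality for blocks of tasks that survives shuffling. If $b$ blocks satisfy it, then so does their concatenation in random order, with a constant larger by a factor of only $O(\log b)$. It can therefore be applied at every level of a cluster tree.

## 2 Related work

**Theoretical analysis of forgetting.** Evron et al. (2022) relate continual linear regression to successive projections. Rates for random orders were later improved through last-iterate analyses of SGD (Evron et al., 2025; Attia et al., 2025; Schliserman and Koren, 2026). These forgetting guarantees concern tasks with a common solution, where the iterates stay bounded in every order. Without a common solution, projections onto finitely many affine subspaces of $\mathbb R^d$ still have bounded orbits (Meshulam, 1996), but the bound depends on the subspaces.

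**Task similarity and task ordering.** Lin et al. (2023) and Li and Hiratani (2025) derive good orders in linear models with Gaussian data. The greedy orders of Tsipory et al. (2025) use the current model and assume joint realizability. Block-structured shuffles have been studied for minimizing a single finite sum (Nguyen et al., 2026).

**Comparison with prior analyses.** We allow arbitrary smooth convex tasks without a common solution, and we optimize over all schedulers. To our knowledge, neither the optimal rate nor the polynomial separation between deterministic and randomized gap-based scheduling was known in this setting.

Several of our tools are borrowed. Shifting the iterates by partial sums of gradients at the optimum comes from Mishchenko et al. (2020). Using an earlier iterate as a comparator is the last-iterate device of Shamir and Zhang (2013). Independent permutations at the nodes of a tree appear in the scrambled nets of Owen (1995), and summing over scales is chaining (Dudley, 1967).

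## 3 Preliminaries

**Problem Setting.** We use the model of Cao et al. with the datasets held fixed. Task $t\in[T]$, where $T\ge2$, has objective $f_t=\frac1n\sum_{i=1}^nf_{t,i}$ and a fixed minimizer $u_t$ with $\|u_t\|\le D$. The list $u=(u_t)$ is a *configuration*. An *instance* with configuration $u$ is a choice of components having these minimizers, on any Euclidean space that contains them.

**Assumption 3.1.** Each $f_{t,i}$ is convex and $L$-smooth.

**Assumption 3.2.** Each task satisfies $\frac1n\sum_i\|\nabla f_{t,i}(u_t)\|^2\le\sigma_*^2$. If $n=1$, we take $\sigma_*=0$.

**Assumption 3.3.** The stepsize $\gamma>0$ satisfies $\tau:=\gamma Ln\le1$.

These assumptions hold throughout. The last includes the range $\tau\le1/\sqrt2$ of the convex theorem of Cao et al. We write
$$\nu=\gamma^3Ln^2\sigma_*^2,\qquad m=\lfloor1/\tau\rfloor+1,\qquad K=16+\tau T,\qquad \Gamma=\sqrt{\ln K\,\ln\ln K}.$$
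Thus $m\ge2$ and $1<m\tau\le2$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$.

**Learning Procedure.** A scheduler chooses a permutation $t_1,\dots,t_T$ of the tasks. Starting from $w_0=0$, the learner obtains $w_s$ from $w_{s-1}$ by taking one gradient step on each component of task $t_s$, in a fresh uniformly random sample order.

A *geometric* scheduler sees only the configuration and $\tau$, and may be randomized. An *informed* scheduler knows all the losses and may choose each task after seeing the sample orders used so far. The instance is fixed before any random choice is made.

**Performance Evaluation.** The forgetting of Cao et al. and the final error of Lin et al. are
$$F_T=\frac1{T-1}\sum_{s=1}^{T-1}\Big(\|w_T-u_{t_s}\|^2-\|w_s-u_{t_s}\|^2\Big),\qquad G_T=\frac1T\sum_{t=1}^T\|w_T-u_t\|^2 .$$
Both are at most $2\|w_T\|^2+2D^2$, so we state upper bounds for $\mathbb E\|w_T\|^2$.

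## 4 Theoretical Results

We begin with one task. Let $A_t$ be the random map given by a pass over task $t$. Appendix B defines a *cost* $\ell_t(w)\ge0$, the expected sum of certain nonnegative losses along a pass started at $w$.

**Proposition 1.** For all $w$ and $v$,
$$\mathbb E\|A_tw-u_t\|^2\le\|w-u_t\|^2-\ell_t(w)+\nu,\qquad \mathbb E\|A_tw-w\|^2\le2\tau\,\ell_t(w),\tag{1}$$
$$\mathbb E\|A_tw-v\|^2\le\|w-v\|^2+2\tau\|u_t-v\|^2+\nu.\tag{2}$$

A *block* is a set of tasks with a possibly random internal order. It defines a random map $A$. Its cost $\ell_A(w)$ is the expected sum of the costs of its tasks, each evaluated where that task begins, when the block is run from $w$. Call the block *$\lambda$-regular* if
$$\mathbb E\|Aw-z\|^2\le\|w-z\|^2+\lambda\big(\ell_A(w)+\ell_A(z)\big)\quad\text{for all }w,z.\tag{3}$$
Taking $z=w$ shows that a regular block cannot move the model far at low cost. Allowing every $z$ makes the property suitable for induction.

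**Lemma 1.** Any fixed sequence of at most $m$ tasks is $24$-regular.

**Lemma 2.** If $b$ independent $\lambda$-regular blocks are run in uniformly random order, the resulting block is $14\log_2(b+1)\,\lambda$-regular.

The scheduler uses the following rule to *group a family of points by $q$*. While at least $q$ points remain, find a smallest closed ball that is centered at a remaining point and contains at least $q$ remaining points. Remove its center and $q-1$ other points in it as a *full group* with that center. Any points left at the end form one more group, centered at one of them.

**Nested shuffling with branching $b\ge2$.**

1. The tasks are the nodes of level $0$, with centers $u_t$. Group them by $m$ to form level $1$.
2. For $j\ge1$, group the centers of level $j$ by $b$ to form level $j+1$. Stop when a level has one node.
3. Traverse the tree depth first. At each node of level at least $2$, visit the children in an independent uniformly random order. Within a level-$1$ node, use any fixed order.

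This takes polynomial time and uses only the gaps $\|u_t-u_{t'}\|$.

Its guarantee involves a packing number. Call $S\subseteq[T]$ *$\varepsilon$-spread* if, for each $t\in S$, at most $m-1$ tasks $t'\in S$, including $t$, satisfy $\|u_{t'}-u_t\|<\varepsilon$. For $\tau>1/2$, this just means that the optima in $S$ are pairwise at least $\varepsilon$ apart. For real $d\ge2$, define
$$P(\varepsilon)=\max_{S\ \varepsilon\text{-spread}}\big\lfloor|S|/m\big\rfloor,\qquad R_d=\max\Big\{D,\ \sup_{\varepsilon>0}\varepsilon P(\varepsilon)^{1/d}\Big\}.$$
The function $P$ is nonincreasing and vanishes for $\varepsilon>2D$.

**Theorem 1.** On every instance, nested shuffling satisfies the following.

(i) For each real $d>2$, with a branching that depends only on $d$,
$$\mathbb E\|w_T\|^2\le C_dR_d^2\,(1+\tau T)^{1-2/d}+T\nu .$$

(ii) With branching $\lceil e^{\Gamma}\rceil$,
$$\mathbb E\|w_T\|^2\le e^{C\Gamma}R_2^2+T\nu .$$

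Since $e^{C\Gamma}=K^{o(1)}$, the next theorem shows that part (ii) is nearly optimal for every configuration.

**Theorem 2.** Let $\tau T\ge1$. Every configuration has an instance on which every informed scheduler satisfies
$$D^2+\mathbb E[G_T]\ge c\,(R_2^2+T\nu).$$

In fixed dimension, the bounds match up to constants and apply to the forgetting itself.

**Theorem 3.** Let $d\ge3$ be an integer and let $\tau T\ge C_d$. Consider the supremum of $\mathbb E[F_T]$ over all instances whose optima lie in a $d$-dimensional subspace. Up to factors depending only on $d$, it equals

(i) $D^2\,\tau T+T\nu$ for the uniformly random order;

(ii) $D^2(\tau T)^{1-1/d}+T\nu$ for the best deterministic geometric scheduler;

(iii) $D^2(\tau T)^{1-2/d}+T\nu$ for nested shuffling, and also for the best informed scheduler.

Moreover, one noiseless instance in $\mathbb R^{d+1}$ has $F_T\ge c_dD^2(\tau T)^{1-2/d}$ in every order. Parts (i) and (ii) also hold for $d=2$.

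In the plane, a different randomization improves the factor $e^{C\Gamma}$.

**Theorem 4.** If the optima lie in a two-dimensional subspace, some randomized geometric scheduler satisfies $\mathbb E\|w_T\|^2\le C(D^2\ln^4K+T\nu)$.

The lower bounds do not rely on ties between minimizers. Replace each component $f_{t,i}$ by $(1-\epsilon)f_{t,i}+\epsilon\frac L2\|\cdot-u_t\|^2$. This preserves the assumptions and makes $u_t$ the unique minimizer. As $\epsilon\to0$, both $F_T$ and $G_T$ converge uniformly over the finitely many task and sample orders.

## 5 Theoretical Interpretations

### 5.1 The impact of data amount

At a fixed stepsize and within the range of Theorem 3, the part of the forgetting caused by task gaps grows as $n$, $n^{1-1/d}$ or $n^{1-2/d}$, according to the scheduler. The noise part $T\nu$ grows as $n^2$ under all of them. If the stepsize is instead scaled to keep $\tau$ fixed, then $\nu=\tau^3\sigma_*^2/(L^2n)$. For large datasets the noise part then disappears, and the scheduler determines the rate.

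### 5.2 The impact of task similarity

By Theorems 1 and 2, the relevant measure of dissimilarity is $R_2^2$, which the average gap does not determine. Tasks split evenly between the optima $\pm De_1$ have $R_2^2\asymp D^2$. Orthogonal optima of norm $D$ have $R_2^2\asymp(1+\tau T)D^2$. In both cases the average squared gap is of order $D^2$. Scheduling removes the gap-driven growth in $T$ in the first case. In the second, it improves the worst-case final error by at most a constant factor.

### 5.3 The impact of task ordering

The convex bound of Cao et al. contains the term $\frac1{T-1}\sum_{i<j}g_{i,j}\|u_{t_i}-u_{t_j}\|^2$. For every value of its free parameter $\rho>1$,
$$g_{i,j}\ge\tfrac{4\rho}{\rho-1}\rho^{T-j}\ge4(T-j).$$
On the grid of Appendix G, any half of the tasks has average squared gap at least $c_dD^2$, by (13). The pairs with $j\le T/2$ therefore make that bound at least $c_dD^2T^2$ in every order. Table 1 compares it with the true rates.

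*Table 1: Worst-case forgetting for constant $\tau$, $D=1$ and $\sigma_*=0$.*

| | $d=2$ | $d=3$ | fixed $d\ge3$ |
|---|---|---|---|
| Bound of Cao et al., best order | $\Omega(T^2)$ | $\Omega(T^2)$ | $\Omega(T^2)$ |
| Uniformly random order | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ |
| Best deterministic geometric | $\Theta(T^{1/2})$ | $\Theta(T^{2/3})$ | $\Theta(T^{1-1/d})$ |
| Best randomized geometric | $O(\ln^4T)$ | $\Theta(T^{1/3})$ | $\Theta(T^{1-2/d})$ |
| Best informed | $O(\ln^4T)$ | $\Theta(T^{1/3})$ | $\Theta(T^{1-2/d})$ |

Any rule that returns one order from the gaps is thus polynomially suboptimal in the worst case. This includes shortest paths, longest paths and minimizers of a weighted sum of gaps. The gaps do contain enough information, provided they are used to define a distribution over orders.

## 6 Conclusion

For convex tasks with optima of fixed dimension $d\ge3$, ordering can reduce worst-case forgetting to $T^{1-2/d}$ and no further, apart from sampling noise. Clustering at every scale and shuffling at every scale attains this rate, and knowledge of the losses gains only a constant factor. It remains open whether the factor $e^{C\Gamma}$ can be removed for general configurations, and what the exact rate is in the plane.

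# Supplementary Materials

## A Key Notation

| Symbol | Meaning |
|---|---|
| $\eta=\gamma L$, $\tau=n\eta$ | Normalized stepsize of one step and of one pass |
| $\nu$ | Noise per task |
| $m$, $b$ | Size of a full group at level $1$ and at higher levels |
| $\kappa=14\log_2(b+1)$ | Growth of the regularity constant per level |
| $\ell_t$, $\ell_A$ | Cost of a task and of a block |
| $P(\varepsilon)$, $R_d$ | Packing number and the associated radius |

## B Proof of Proposition 1

Let $h_0,\dots,h_{n-1}$ be the components of task $t$ in the sampled order, and let $x_0=w,\dots,x_n=A_tw$ be the iterates. Put $\xi_k=\nabla h_k(u_t)$ and $s_k=\gamma\sum_{j<k}\xi_j$. Then $s_0=s_n=0$, because $\nabla f_t(u_t)=0$. Define
$$\phi_k(y)=\gamma\big[h_k(y-s_k)-h_k(u_t)-\langle\xi_k,\,y-s_k-u_t\rangle\big].$$
Each $\phi_k$ is nonnegative, convex and $\eta$-smooth, so $\|\nabla\phi_k\|^2\le2\eta\phi_k$. It does not depend on $w$. The points $y_k=x_k+s_k$ satisfy
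$$y_0=w,\qquad y_{k+1}=y_k-\nabla\phi_k(y_k),\qquad y_n=A_tw .$$
We define $\ell_t(w)=\mathbb E\sum_{k<n}\phi_k(y_k)$.

For one such function $\phi$, write $g=\nabla\phi(y)$ and $g'=\nabla\phi(z)$. Since $\phi$ is convex and $1$-smooth, $\phi(z)\ge\phi(y)+\langle g,z-y\rangle+\frac12\|g-g'\|^2$. Hence
$$\begin{aligned}\|y-g-z\|^2-\|y-z\|^2&\le2\phi(z)-2\phi(y)+2\langle g,g'\rangle-\|g'\|^2\\&\le2\phi(z)-2\phi(y)+\tfrac12\|g\|^2+\|g'\|^2\\&\le4\phi(z)-\phi(y).\end{aligned}\tag{4}$$

The $\xi_k$ are exchangeable and sum to zero, so $\mathbb E\langle\xi_i,\xi_j\rangle\le0$ for $i\ne j$. Thus $\mathbb E\|s_k\|^2\le\gamma^2k\sigma_*^2$. Since $\phi_k(u_t)\le\frac\eta2\|s_k\|^2$, we get $4\sum_k\mathbb E\phi_k(u_t)\le\nu$. Summing (4) with $z=u_t$ proves the first inequality in (1). The second follows from
$$\|y_n-y_0\|^2\le n\sum_k\|\nabla\phi_k(y_k)\|^2\le2\tau\sum_k\phi_k(y_k).$$
Finally, (1) gives
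$$\mathbb E\|A_tw-v\|^2-\|w-v\|^2\le\nu-\ell_t(w)+2\|u_t-v\|\sqrt{2\tau\ell_t(w)}.$$
Maximizing the right side over $\ell_t(w)\ge0$ gives (2). ∎

## C Proof of Lemma 1

Condition on the sample orders. By Appendix B, the block consists of $N\le mn$ unit gradient steps on nonnegative convex $\eta$-smooth functions $\phi_0,\dots,\phi_{N-1}$, and $N\eta\le2$.

Let $z_k$ be the trajectory of these steps from $z$, and put $\Lambda=\sum_k\phi_k(z_k)$. Cauchy–Schwarz gives $\|z_k-z\|^2\le2k\eta\Lambda$. Smoothness and $\|\nabla\phi_k\|^2\le2\eta\phi_k$ give $\phi_k(z)\le2\phi_k(z_k)+\eta\|z_k-z\|^2$. Therefore
$$\sum_k\phi_k(z)\le(2+N^2\eta^2)\Lambda\le6\Lambda .$$
Summing (4) along the trajectory from $w$ yields $\|Aw-z\|^2\le\|w-z\|^2+24\Lambda$. Take expectations and use $\mathbb E\Lambda=\ell_A(z)$. ∎

## D Proof of Lemma 2

In this proof, $A_1,\dots,A_b$ and $\ell_1,\dots,\ell_b$ denote the maps and costs of the given blocks. Let $J_0,\dots,J_{b-1}$ be their random order. Put
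$$x_0=w,\qquad x_{k+1}=A_{J_k}x_k,\qquad a_k(w)=\mathbb E\,\ell_{J_k}(x_k).$$
The combined block has cost $\ell(w)=\sum_{k<b}a_k(w)$. Given $J_0,\dots,J_{k-1}$ and $x_k$, each later index is uniform on the unused blocks. Hence
$$\mathbb E\,\ell_{J_j}(x_k)=a_k(w)\qquad(k\le j<b).\tag{5}$$

**Step 1: displacement.** Write $a_k=a_k(w)$. Given the order and $x_0,\dots,x_j$, the map $A_{J_j}$ retains its own law. We may therefore apply (3) to it with $z=x_k$, for any $k\le j$. Summing over $j$ and using (5),
$$\mathbb E\|x_e-x_k\|^2\le\lambda\sum_{j=k}^{e-1}(a_j+a_k)\qquad(k<e\le b).\tag{6}$$

Let $r=\lfloor\log_2(b+1)\rfloor$. For $0\le i<r$, let $k_i$ minimize $a_k$ over $I_i=\{2^i-1,\dots,2^{i+1}-2\}$, and put $k_r=b$. Then $k_0=0$ and $k_{i+1}-k_i<3|I_i|$. For $k_i\le e\le k_{i+1}$, inequality (6) gives
$$\mathbb E\|x_e-x_{k_i}\|^2\le\lambda\sum_{j=k_i}^{k_{i+1}-1}a_j+3\lambda\sum_{j\in I_i}a_j .$$
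Every $x_e-x_0$ is a sum of at most $r$ such differences, with distinct $i$. By Cauchy–Schwarz,
$$\mathbb E\|x_e-w\|^2\le4r\lambda\,\ell(w)\qquad(0\le e\le b).\tag{7}$$

**Step 2: two comparators.** Let $p=\lfloor b/2\rfloor$, and let $k\in\{0,\dots,p\}$ minimize $a_k(z)$. Then $a_k(z)\le2\ell(z)/b$. Using independent copies of the blocks, define

- $z'$ by running $J_{b-1},\dots,J_{b-k}$ from $z$, and
- $z''$ by running $J_0,\dots,J_{k-1}$ from $z$.

A block $J_j$ with $j<p$ is not used in $z'$, and one with $j\ge p$ is not used in $z''$. The reversed order is also uniform. So (5), applied from $z$, gives
$$\mathbb E\,\ell_{J_j}(z')=a_k(z)\quad(j<p),\qquad \mathbb E\,\ell_{J_j}(z'')=a_k(z)\quad(j\ge p).$$
Given the order, $A_{J_j}$ is independent of $(x_j,z',z'')$. Apply (3) with comparator $z'$ for $j<p$ and $z''$ for $j\ge p$. The quantity
$$W=\|x_p-z'\|^2-\|x_0-z'\|^2+\|x_b-z''\|^2-\|x_p-z''\|^2$$
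then satisfies $\mathbb EW\le\lambda\big(\ell(w)+2\ell(z)\big)$.

**Step 3: returning to $z$.** Expanding the squares gives
$$\|x_b-z\|^2-\|x_0-z\|^2=W+2\langle x_p-x_0,z'-z\rangle+2\langle x_b-x_p,z''-z\rangle .$$
Put $X^2=4r\lambda\ell(w)$ and $Y^2=4r\lambda\ell(z)$. By (7), the root mean squares of $x_p-x_0$ and $x_b-x_p$ are at most $X$ and $2X$. Those of $z'-z$ and $z''-z$ are at most $Y$. The last two terms therefore have total expectation at most
$$6XY\le12r\lambda\big(\ell(w)+\ell(z)\big).$$
Adding $\mathbb EW$ proves (3) with constant $14r\lambda$. ∎

## E Proof of Theorem 1

Let $h$ be the level of the root and $v_B$ the center of node $B$. Put $e_B=v_B-v_{\mathrm{parent}(B)}$, with $e_B=v_B$ at the root. Let $E_j$ be the sum of $\|e_B\|^2$ over level $j$.

**Step 1: chaining.** Let $\Delta_B$ be the displacement of the model while $B$ is run. Each $u_t$ is the sum of $e_B$ over the nodes containing $t$. Hence
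$$\|w_T\|^2=\sum_s\big(\|w_s-u_{t_s}\|^2-\|w_{s-1}-u_{t_s}\|^2\big)+2\sum_B\langle e_B,\Delta_B\rangle .$$
Let $\Lambda$ be the cost of the root block at $0$. By (1), the first sum has expectation at most $T\nu-\Lambda$.

Put $\lambda_0=\tau$ and $\lambda_j=24\kappa^{j-1}$ for $j\ge1$. By Lemmas 1 and 2, each node of level $j\ge1$ is $\lambda_j$-regular. The point at which a node is entered is independent of the randomness inside that node. So (3) with $z=w$, or (1) at level $0$, gives
$$\sum_{B\text{ of level }j}\mathbb E\|\Delta_B\|^2\le2\lambda_j\Lambda .$$
Write $\Sigma=\sum_{j=0}^h\sqrt{2\lambda_jE_j}$. Cauchy–Schwarz at each level yields
$$\mathbb E\|w_T\|^2\le T\nu-\Lambda+2\Sigma\sqrt\Lambda\le\Sigma^2+T\nu .\tag{8}$$

**Step 2: radii.** The radius of a group is the largest distance from its center to one of the grouped points. Fix $\varepsilon>0$. We need three facts.

(a) *At most $P(\varepsilon)$ full groups of level $1$ have radius at least $\varepsilon$.* When the first such group is formed, the remaining tasks are $\varepsilon$-spread, and they include all these groups.

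(b) *A family of level-$1$ centers that are pairwise at least $\varepsilon$ apart has at most $3P(\varepsilon/3)+2$ members.* At most one of the corresponding groups is not full. By (a), at most $P(\varepsilon/3)$ of the full ones have radius at least $\varepsilon/3$. Suppose $q$ groups remain. Taking $m-1$ tasks from each gives an $(\varepsilon/3)$-spread set, so $\lfloor q/2\rfloor\le P(\varepsilon/3)$. Adding the three counts proves the claim.

(c) *If $i-1\ge1$ full groups of one higher level have radius at least $\varepsilon$, then $i\le3P(\varepsilon/3)+2$.* When the first such group is formed, at least $(i-1)b$ centers remain. Each has at most $b-1$ of them, itself included, at distance less than $\varepsilon$. Greedy selection finds more than $i-1$ that are pairwise at least $\varepsilon$ apart. They are centers of distinct level-$1$ nodes, so (b) applies.

List the radii at any level $j\ge1$ as $r_1\ge r_2\ge\cdots$. By (a) and (c), $i\le3P(r_i/3)+2$ whenever $r_i>0$. For $i\ge3$ this gives $P(r_i/3)\ge i/9$. For $i\le2$ we use $r_i\le2D$. In both cases, for every $d\ge2$,
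$$r_i\le9R_d\,i^{-1/d}.$$

**Step 3: summation.** Let $k=\lceil T/m\rceil\le1+\tau T$. Level $j\ge1$ has $k_j=\lceil k/b^{j-1}\rceil$ nodes. Since $b^{h-1}<bk$, we have $k_j\le2bk/b^{j-1}$.

Put $Q(q)=\sum_{i\le q}i^{-2/d}$. Step 2 and $E_h\le D^2$ give
$$E_0\le81mR_d^2Q(k_1),\qquad E_j\le81bR_d^2Q(k_j)\quad(1\le j\le h).$$
As $m\tau\le2$,
$$\Sigma\le C\sqrt b\,R_d\sum_{j=1}^h\sqrt{\kappa^{j-1}Q(k_j)} .\tag{9}$$

For (i), let $\alpha=1-2/d$ and choose $b$ with $4\kappa\le b^\alpha$. Since $Q(q)\le q^\alpha/\alpha$,
$$\kappa^{j-1}Q(k_j)\le\alpha^{-1}(2bk)^\alpha\,4^{-(j-1)} .$$
Thus $\Sigma^2\le C_dR_d^2k^\alpha$.

For (ii), take $d=2$ and $b=\lceil e^\Gamma\rceil$. Then
$$Q(k_j)\le1+\ln K,\qquad h-1\le1+\frac{\ln K}\Gamma,\qquad \ln\kappa\le C\ln\ln K.$$
Hence $\kappa^{h-1}\le e^{C\Gamma}$, and (9) gives $\Sigma^2\le e^{C\Gamma}R_2^2$. Both parts now follow from (8). ∎

## F Proof of Theorem 2

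We build one instance for the task gaps and one for the noise. Let $H$ be the span of the optima.

**Lemma 3.** Let $\delta>0$ and $S\subseteq[T]$ with $\tau|S|\ge1$. There is a noiseless instance on $H\times\mathbb R$ with the following property. Call a task of $S$ *far* if, when it begins, the $H$-component of the model is at distance at least $4\delta$ from its optimum. Let $N_s$ count the far tasks after time $s$. Then in every order,
$$G_T\ge\frac{\tau\delta^2}{2|S|}N_0^2,\qquad F_T\ge\frac{\tau\delta^2}{4|S|}N_{\lfloor T/2\rfloor}^2-4D^2 .\tag{10}$$
If $S$ is $12\delta$-spread, then at least a quarter of any $q\ge2m$ consecutive tasks of $S$ are far.

*Proof.* Write $w=(y,x)$ and $\theta=(\tau|S|)^{-1/2}\le1$. Tasks outside $S$ have zero loss. For $t\in S$, let every component equal $L\psi(\operatorname{dist}(w,\mathcal C_t))$, where
$$\mathcal C_t=\{(y,x):\|y-u_t\|\le\theta x\},\qquad\psi(r)=\int_0^r\min\{s,\delta\}\,ds .$$
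This function is convex and is minimized at $(u_t,0)$. Its gradient is $L$ times the projection of $w-\operatorname{proj}_{\mathcal C_t}w$ onto the ball of radius $\delta$. It is therefore $L$-smooth.

Suppose $x\ge0$. If $w\in\mathcal C_t$, a step does nothing. Otherwise $\operatorname{dist}(w,\mathcal C_t)=(\|y-u_t\|-\theta x)/\sqrt{1+\theta^2}$, and a step adds the vector
$$\frac{\eta\min\{\delta,\operatorname{dist}(w,\mathcal C_t)\}}{\sqrt{1+\theta^2}}\Big(\frac{u_t-y}{\|u_t-y\|},\ \theta\Big).$$
So $x$ never decreases. Also, $y$ moves toward $u_t$ without passing it, which keeps $\|y\|\le D$. One task moves $y$ by at most $\tau\delta$ and $x$ by at most $\tau\delta\theta$. In particular, $\theta x\le\delta$ at all times.

Throughout a far task we have $\|y-u_t\|\ge3\delta$, so the distance to $\mathcal C_t$ exceeds $\delta$. Such a task raises $x$ by at least $\tau\delta\theta/\sqrt2$. Hence
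$$x_T^2-x_s^2\ge(x_T-x_s)^2\ge\frac{\tau\delta^2}{2|S|}N_s^2 .$$
Since $G_T\ge x_T^2$, the first bound in (10) follows. For the second, the $y$-component contributes at least $-4D^2$ to each term of $F_T$, and at least half of the terms have $s\le\lfloor T/2\rfloor$.

Finally, suppose $S$ is $12\delta$-spread. During $2m$ consecutive tasks of $S$, the point $y$ travels at most $2m\tau\delta\le4\delta$. The tasks among them that are not far therefore have optima pairwise less than $12\delta$ apart, so there are fewer than $m$ of them. Thus $q\ge2m$ consecutive tasks include at least $m\lfloor q/(2m)\rfloor\ge q/4$ far ones. ∎

**Lemma 4.** If $\tau T\ge1$, there is an instance with all optima at $0$ on which every informed scheduler has $\mathbb EF_T\ge cT\nu$ and $\mathbb EG_T\ge cT\nu$.

*Proof.* We may assume $n\ge2$. Use one private coordinate $z_t$ for each task and one shared coordinate $x$. Let $\zeta_1,\dots,\zeta_n$ contain $\lfloor n/2\rfloor$ copies each of $1$ and $-1$, and one $0$ if $n$ is odd. With $\theta^2=1/(2\tau T)$, put
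$$f_{t,i}=\sigma_*\zeta_iz_t+\tfrac L4(z_t-\theta x)_+^2 .$$
The assumptions hold with $u_t=0$.

Consider the task learned at any given time. Let $-Z_k$ be the sum of its first $k$ sampled values of $\zeta$. Let $p_k=\frac\eta2(z_t-\theta x)_+$, evaluated before step $k$. At that moment $z_t=\gamma\sigma_*Z_k-\sum_{j<k}p_j$, and the step raises $x$ by $\theta p_k$. With $U=\sum_{k<n}p_k$, it follows that
$$\tfrac\eta2\big(\gamma\sigma_*(Z_k)_+-U-\theta x_T\big)\le p_k\le\tfrac\eta2\gamma\sigma_*(Z_k)_+ .\tag{11}$$
Put $\bar z=\frac{\gamma\sigma_*}n\sum_{k<n}\mathbb E(Z_k)_+$. The upper bound in (11) gives $\mathbb EU\le\tau\bar z/2$ at every time, and hence $\theta\,\mathbb Ex_T\le\bar z/4$. The lower bound then gives $\mathbb EU\ge\tau\bar z/8$.

Each $z_t$ is zero before its task and constant afterwards. So $\|w_T\|^2-\|w_s\|^2\ge(x_T-x_s)^2$ for every $s$. For $s\le T/2$, Jensen's inequality gives
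$$\mathbb E\big[\|w_T\|^2-\|w_s\|^2\big]\ge(T\theta\tau\bar z/16)^2=T\tau\bar z^2/512 .\tag{12}$$

It remains to bound $\bar z$. For $1\le k\le n/2$, the variable $Z_k$ is symmetric and
$$\mathbb EZ_k^2=k\,\frac{n-k}{n-1}\cdot\frac{2\lfloor n/2\rfloor}n\ge\frac k3 .$$
A continuous convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb EZ_k^4\le3k^2$. By Hölder's inequality,
$$\mathbb E|Z_k|\ge(\mathbb EZ_k^2)^{3/2}(\mathbb EZ_k^4)^{-1/2}\ge\sqrt k/9.$$
Therefore $\tau\bar z^2\ge c\tau\gamma^2\sigma_*^2n=c\nu$, and (12) proves both claims. ∎

We can add the instance of Lemma 4 to any noiseless instance, on separate coordinates. The assumptions are preserved, and both $F_T$ and $G_T$ add. It therefore suffices to prove all our lower bounds without the term $T\nu$.

If $R_2^2\le8D^2$, Theorem 2 now holds trivially. Otherwise choose $\varepsilon$ with $\varepsilon^2P(\varepsilon)\ge R_2^2/2>4D^2$. Since $\varepsilon\le2D$, we have $P(\varepsilon)\ge2$. Apply Lemma 3 to a largest $\varepsilon$-spread set $S$, with $\delta=\varepsilon/12$. In every order $N_0\ge|S|/4$, so
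$$G_T\ge\frac{\tau|S|\delta^2}{32}\ge\frac{\varepsilon^2P(\varepsilon)}{4608}\ge cR_2^2 .\qquad∎$$

## G Proof of Theorem 3

As explained in Appendix F, the lower bounds need only be proved without noise.

**The grid.** Let $g=\lceil(T/(m-1))^{1/d}\rceil$ and $\varepsilon=D/(g\sqrt d)$. Place the optima in $\varepsilon\{1,\dots,g\}^d$, with at most $m-1$ tasks at each point. Then $[T]$ is $\varepsilon$-spread. Since $1/(2\tau)\le m-1\le1/\tau$, the spacing $\varepsilon$ equals $D(\tau T)^{-1/d}$ up to factors depending on $d$. For $r\ge\varepsilon$ and any $v$,
$$\#\{t:\|u_t-v\|\le r\}\le\tau^{-1}(3r/\varepsilon)^d .\tag{13}$$

**Part (iii).** For $0<r\le2D$, the $d$-dimensional ball of radius $D$ is covered by at most $(8D/r)^d$ balls of radius $r/3$. Each contains fewer than $m$ tasks of an $r$-spread set. So every configuration in the theorem has $R_d\le8D$, and Theorem 1(i) gives the upper bound.

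For the lower bound, apply Lemma 3 to the grid with $S=[T]$ and $\delta=\varepsilon/12$. In every order $N_{\lfloor T/2\rfloor}\ge T/8$, so
$$F_T\ge\tau T\delta^2/256-4D^2\ge c_dD^2(\tau T)^{1-2/d}$$
once $\tau T\ge C_d$.

**Part (i).** Summing (2) with $v=0$ gives $\mathbb E\|w_T\|^2\le2\tau TD^2+T\nu$.

For the lower bound, split the optima as evenly as possible between $\pm De_1$. Apply Lemma 3 with $S=[T]$ and $\delta=D/4$. For $s<T$, the tasks $t_s$ and $t_{s+1}$ have different optima with probability at least $1/2$. In that event, one of the two optima is at distance at least $D$ from $y_{s-1}$. The two tasks are exchangeable given the past, so $t_s$ is far with probability at least $1/4$. Hence $\mathbb EN_{\lfloor T/2\rfloor}\ge(T/2-1)/4$. Jensen's inequality and (10) give $\mathbb EF_T\ge c\tau TD^2-4D^2$.

**Part (ii), upper bound.** Divide $[-D,D]^d$ into $q^d$ equal cubes, where $q=\lceil(\tau T)^{1/(2d)}\rceil$. Visit them along a snake path through adjacent cubes, learning the tasks of each cube in turn.

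Let $v$ be the center of the current cube. Changing $v$ to $v'$ raises $(\mathbb E\|w-v\|^2)^{1/2}$ by at most $\|v-v'\|=2D/q$. By (2), a task raises its square by at most $\chi=2\tau dD^2/q^2+\nu$. By induction, after $s$ tasks it is at most the distance traveled by $v$ from the origin, plus $\sqrt{s\chi}$. Thus
$$(\mathbb E\|w_T\|^2)^{1/2}\le2\sqrt dD+2Dq^{d-1}+\sqrt{T\chi},$$
which gives the stated rate.

**Part (ii), lower bound.** Fix any order of the grid, and relabel the tasks so that $t_s=s$. We construct least-squares tasks in $\mathbb R^{d+1}$. Put
$$\alpha=\tau/4,\qquad\beta=\tfrac14\sqrt{\alpha/T},\qquad T_0=\lfloor T/2\rfloor.$$

*Step 1: available moves.* For any $w$ and unit vector $e$, some task with optimum $u_t$ maps $w$ to
$$w^+=w-\alpha(w-u_t)+\alpha\|w-u_t\|\,e .\tag{14}$$
To see this, let $\tilde w=u_t+\|w-u_t\|e$, so that $w^+=w+\alpha(\tilde w-w)$. If $\tilde w=w$, use the zero loss. Otherwise $\tilde w$ is the reflection of $w$ in a hyperplane $\Pi$ through $u_t$. Let all components equal $\frac{L'}2\operatorname{dist}(\cdot,\Pi)^2$. A pass then covers the fraction $1-(1-\gamma L')^n$ of the distance to $\Pi$. Since $1-e^{-\tau}\ge\tau/2$, some $L'\le L$ makes this fraction $2\alpha$, which gives (14).

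*Step 2: a slowly varying direction.* Let $M=\lfloor1/\beta\rfloor=\lfloor8\sqrt{T/\tau}\rfloor$. Split the times after $T_0$ into consecutive windows of length $2M$ and a remainder. For large $\tau T$, the windows cover at least $T/4$ tasks.

Let $r=\frac\varepsilon3(\tau T)^{1/(2d)}$, which is at least $\varepsilon$ for large $\tau T$. By (13), a ball of radius $r$ contains at most $\sqrt{T/\tau}\le M$ tasks. A uniformly random perfect matching of a window therefore has expected total gap at least $Mr/2$. In each window, fix a matching whose total gap is at least this large.

Define $a_t\in\mathbb R^d$ for $T_0\le t\le T$, starting from $a_{T_0}=0$. If $t$ is matched to $t'$ and $u_t\ne u_{t'}$, put
$$a_t-a_{t-1}=\beta\,\frac{u_t-u_{t'}}{\|u_t-u_{t'}\|}.$$
Otherwise put $a_t=a_{t-1}$. The increments of a matched pair cancel, so $\|a_t\|\le M\beta\le1$. Moreover,
$$\sum_{t>T_0}\langle a_t-a_{t-1},u_t\rangle\ge\beta Tr/16=r\sqrt{\tau T}/128 .\tag{15}$$

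*Step 3: following the direction.* Let
$$p_t=\Big(a_t,\sqrt{2+t/T-\|a_t\|^2}\Big),\qquad q_t=p_t-p_{t-1}.$$
The last coordinate of $p_t$ is at least $1$, so it changes by at most $\beta+1/(2T)$ per step. When $\alpha T\ge1$, this gives
$$\|q_t\|\le2\beta+1/(2T)\le\sqrt{\alpha/T}.$$
Also $2\langle q_t,p_t\rangle\ge\|p_t\|^2-\|p_{t-1}\|^2=1/T$. Expanding the square now shows that $\|\alpha p_t-q_t\|\le\alpha\|p_t\|$.

Give the first $T_0$ tasks zero loss. For $t>T_0$, use (14) with $w=w_{t-1}$ and $e=p_t/\|p_t\|$. The trajectory is deterministic, so this defines a fixed instance. Since
$$\alpha\|p_t\|\|w_{t-1}-u_t\|\ge\langle\alpha p_t-q_t,\,w_{t-1}-u_t\rangle,$$
we obtain
$$\langle p_t,w_t\rangle\ge\langle p_{t-1},w_{t-1}\rangle+\langle a_t-a_{t-1},u_t\rangle .$$
Sum over $t$, and use (15) and $\|p_T\|=\sqrt3$. This yields $\|w_T\|^2\ge c\tau Tr^2\ge c_dD^2(\tau T)^{1-1/d}$.

*Step 4: forgetting.* Let $W=\max_t\|w_t\|$, and replace all tasks after a maximizing time by zero losses. Now $\|w_T\|=W\ge\|w_s\|$ for every $s$, and $w_s=0$ for $s\le T_0$. Therefore
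$$F_T\ge W^2/2-4DW\ge W^2/4-16D^2\ge c_dD^2(\tau T)^{1-1/d}$$
for $d\ge2$ and $\tau T\ge C_d$. ∎

## H Proof of Theorem 4

Let $g=\lceil\sqrt K\rceil$. Map each vertex $X=(X^1,X^2)$ of the torus $\mathbb Z_g^2$ to
$$v(X)=D\big(\sin(2\pi X^1/g),\ \sin(2\pi X^2/g)\big).$$
Assign each task to a vertex whose image is within $CD/g$ of its optimum. Run simple random walk $X_0=0,X_1,\dots,X_N$, and learn the tasks of a vertex when it is first visited. Learn any remaining tasks at the end.

All expected hitting times on $\mathbb Z_g^2$ are $O(g^2\ln g)$ (Levin and Peres, 2017, Chapter 10). By Markov's inequality and the Markov property, we can choose $N=O(g^2\ln^2g)$ so that each given vertex is missed with probability at most $g^{-2}$.

Write $v_s=v(X_s)$. Then
$$\|v_{s+1}-v_s\|\le2\pi D/g,\qquad\mathbb E[v_{s+1}\mid X_s]=\tfrac12\big(1+\cos(2\pi/g)\big)v_s .$$
So the conditional mean of an increment has norm at most $CD/g^2$.

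Let $e_s=\mathbb E\|w-v_s\|^2$, where $w$ is the model after the tasks of step $s$. The next move of the walk is independent of the past. It therefore raises this quantity by at most $C(D^2+D\sqrt{e_s})/g^2$. By (2), each task learned during the walk raises it by at most $C\tau D^2/g^2+\nu$. Since $\tau T\le g^2$, the maximum $\bar e=\max_{s\le N}e_s$ satisfies
$$\bar e\le C\big(D^2+D\sqrt{\bar e}\big)\ln^2g+T\nu .$$
Hence $\bar e\le CD^2\ln^4g+2T\nu$.

The expected number of remaining tasks is at most $T/g^2$. By (2) with $v=v_N$, they add at most $CD^2+T\nu$. Finally $\|v_N\|\le\sqrt2D$, which proves the theorem. ∎

## I Limitations

The results concern parameter distance, as in Cao et al., and assume that the scheduler knows the gaps. Optimality is in the worst case over losses, so a particular instance may have a much better order.

Theorem 2 concerns $G_T$. For $F_T$, which subtracts the error on each task just after it is learned, we prove matching lower bounds only in the sense of Theorem 3.

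Our upper bounds cover strongly convex tasks, but they do not exploit a fixed strong convexity constant, and we do not treat $\tau>1$. Finally, the constants are large: for $d=3$, the proof of Theorem 1(i) uses a branching in the billions. We have not tested whether small branchings work well in practice.
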